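# Bagging Allows Optimistic Rates without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic rates explain why a learner needs less data when the best model in its class already predicts well. For an $H$-smooth loss, a class of Rademacher complexity $R_n$, and optimal risk $L^*$, Srebro, Sridharan and Tewari (2010) bounded the excess risk by $\sqrt{HL^*}R_n+HR_n^2$, up to factors as large as $\log^3 n$. These factors have been removed only under further structure, such as a strongly convex regularizer or Gaussian data. We remove them for every class and every distribution. For convex losses, the average of the empirical risk minimizers of random half-samples satisfies $\sqrt{\mathbb E L}\le\sqrt{L^*}+4\sqrt H R_n$. For bounded unimodal losses, a validated quantile of a similar ensemble attains the rate with high probability. The rate is minimax optimal. We also show that empirical risk minimization alone misses it by a factor $\log n$, even for $\ell_1$-constrained least squares.

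## 1 Introduction

Machine learning models are often rich enough that some member of the class predicts almost perfectly. The usual $1/\sqrt n$ generalization bounds are then pessimistic, and one expects errors of order $1/n$. An *optimistic rate* interpolates between these behaviors according to the best risk $L^*$ in the class.

The standard general result is due to Srebro, Sridharan and Tewari [1]. Consider a nonnegative $H$-smooth loss bounded by $b$, and a class with worst-case Rademacher complexity $R_n$. With probability $1-\delta$, an empirical risk minimizer (ERM) $\hat f$ satisfies

$$
L(\hat f)-L^*\lesssim\sqrt{L^*\tilde\Gamma}+\tilde\Gamma,\qquad \tilde\Gamma=HR_n^2\log^3n+\frac{b\log(2/\delta)}{n}. \tag{1}
$$

This bound covers norm-constrained linear models, voting classifiers and neural networks alike. Its logarithms come from covering numbers, and they reappear in later work on aggregation [2] and multi-output learning [3]. They are also an obstacle in the study of interpolating predictors, where even constant factors matter [4].

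Existing ways of removing the logarithms give up this generality. Mirror descent and regularized ERM avoid them when the class has a suitable strongly convex regularizer [1]. Such a class is learnable online, which already fails for convex combinations of thresholds on the line. Gaussian comparison inequalities avoid them for linear prediction with Gaussian inputs [5, 6]. Majority votes avoid them in noiseless binary classification [7, 8, 9]. To our knowledge, the general question has remained open, even for the squared loss: **Does Rademacher complexity alone guarantee an optimistic rate with no logarithmic factors?**

**Contributions.** We show that it does, for every smooth loss that is unimodal in the prediction. This includes all smooth convex losses and the usual nonconvex margin and robust regression losses. The learners are forms of bagging and access the class only through ERM. The main tool is a deterministic inequality: for any base learner, the in-bag and out-of-bag predictions at the training points differ by $O(R_n)$ in root mean square. We also prove a matching minimax lower bound, and show that (1) is false for ERM if its logarithms are deleted. Unlike (1), our results do not cover losses with several separate wells.

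## 2 Learning with Smooth Losses

**Problem statement.** The learner observes a sample $S=(z_1,\dots,z_n)$ of independent pairs $z_i=(x_i,y_i)$ from an unknown distribution on $\mathcal X\times\mathcal Y$. It is given a class $\mathcal F$ of real functions on $\mathcal X$ and a loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$. The risk of a predictor $h$ is $L(h)=\mathbb E\,\ell(h(x),y)$, and $L^*=\inf_{f\in\mathcal F}L(f)$. The output need not belong to $\mathcal F$. All functions and learning rules are assumed measurable. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants.

*Complexity of the class.* Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We assume that

$$
R_n=\sup_{x_1,\dots,x_n}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i)
$$

is finite. Placing absolute values around the sum can only increase this quantity, so our upper bounds also hold under that convention.

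**Bagging.** Fix an ERM rule $\mathcal A$. It maps each finite multiset of examples to a member of $\mathcal F$ with the smallest total loss on that multiset. Ties are broken in any fixed way, including on the empty multiset. Write $S_I=(z_i)_{i\in I}$. The bagged predictor [10, 11] is

$$
\bar f_S(x)=\mathbb E_I\big[\mathcal A(S_I)(x)\big],\qquad I\text{ a uniformly random subset of }[n]. \tag{BAG}
$$

It belongs to $\mathcal F$ when $\mathcal F$ is convex.

**Remark 1.** Exact minimizers are assumed only for convenience. If $\mathcal A$ minimizes the total loss to within $\alpha$, our upper bounds hold with $L^*$ replaced by $L^*+O(\alpha/n)$.

## 3 Theoretical Analysis

It helps to look first at linear predictors $x\mapsto\langle w,x\rangle$ with $\|w\|_2,\|x\|_2\le1$. Encode a subsample by signs, with $\sigma_i=+1$ when example $i$ is included, and let $w_\sigma$ be the fitted vector. The average prediction at $x_i$ over subsamples containing $i$, minus the average over those omitting it, is $2\langle\mathbb E[\sigma_iw_\sigma],x_i\rangle$. By Bessel's inequality, the squares of these differences sum to at most $4$. This is the Hilbert space stability of bagging studied by Soloff, Barber and Willett [12, 13].

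### 3.1 Going beyond linear predictors: convex losses

A general class has no such Hilbert structure. However, deleting example $i$ only needs to have a small effect *at the point $x_i$*. That effect is controlled by the following quantity.

**Definition 1 (Weighted complexity).** For $N\ge1$, let

$$
T_N=\sup_{x_1,\dots,x_N}\ \sup_{\|a\|_2\le1}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^Na_i\sigma_if(x_i).
$$

The sequence $T_N$ is nondecreasing. Allowing unequal weights costs only a constant factor.

**Lemma 1.** $T_{n+1}\le2\sqrt{2n}\,R_n$.

For finitely supported laws on $\mathbb R$, let $W(\mu,\nu)$ be the maximum of $\int\varphi\,d\mu-\int\varphi\,d\nu$ over 1-Lipschitz functions $\varphi$. This is the Wasserstein-1 distance.

**Proposition 1 (In-bag versus out-of-bag predictions).** Fix $x_1,\dots,x_N$ and any family $(f_\sigma)_{\sigma\in\{\pm1\}^N}$ in $\mathcal F$. Let $\mu_i^\pm$ be the law of $f_\sigma(x_i)$ given $\sigma_i=\pm1$. Then

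$$
\sum_{i=1}^NW(\mu_i^+,\mu_i^-)^2\le4T_N^2 .
$$

The left side is a sum of squares, so the proposition controls errors of all magnitudes together. No sum over scales is needed. We first apply it under the following assumptions.

**Assumption 1(a) (Convexity).** For every $y$, the function $\ell(\cdot,y)$ is convex.

**Assumption 2 (Smoothness).** For every $y$, the function $\ell(\cdot,y)$ has an $H$-Lipschitz derivative.

**Theorem 1.** Under Assumptions 1(a) and 2, for every class, distribution and ERM rule,

$$
\sqrt{\mathbb E\,L(\bar f_S)}\ \le\ \sqrt{L^*}+\sqrt{\frac{2H}{n+1}}\;T_{n+1}\ \le\ \sqrt{L^*}+4\sqrt H\,R_n .
$$

In particular, $\mathbb E\,L(\bar f_S)-L^*\le8\sqrt{HL^*}\,R_n+16HR_n^2$.

The loss need not be bounded. Appendix A derives the theorem from a leave-one-out inequality that holds for every dataset.

**Remark 2.** Averaging $n$ random subsamples is enough. At any $x$, the values of $\mathcal F$ lie in an interval of length at most $2T_1$. The average of $K$ independent draws in (BAG) therefore has variance at most $T_1^2/K$. By smoothness, using this average adds at most $HT_1^2/(2K)$ to the expected risk. For $K=n$ this is at most $4HR_n^2$.

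### 3.2 Going beyond convexity: unimodal losses

For a nonconvex loss, the mean of an ensemble can be worse than a typical member. We replace the mean by an order statistic, which requires only the following condition.

**Assumption 1(b) (Unimodality).** For every $y$ and all $s\le t\le u$,
$$\ell(t,y)\le\max\{\ell(s,y),\ell(u,y)\}.$$

Every convex loss, every monotone function of the margin $yt$, and every nondecreasing function of $|t-y|$ satisfies this condition. For a high-probability bound we also assume boundedness, as in (1).

**Assumption 3 (Bounded loss).** For some $b>0$, we have $\ell(f(x),y)\le b$ for all $f\in\mathcal F$ and all $(x,y)$.

**Definition 2 (Quantile bagging).** Let $m=\lfloor n/3\rfloor$ and let $K$ be a positive integer.

1. Independently for $k=1,\dots,K$, draw $t$ uniformly from $\{m,\dots,2m-1\}$, draw a uniform subset $I\subseteq[t]$, and set $f_k=\mathcal A(S_I)$.
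2. For $j\in[K]$, let $h_j(x)$ be the $j$-th smallest of $f_1(x),\dots,f_K(x)$.
3. Return a predictor $\hat h\in\{h_1,\dots,h_K\}$ with the smallest loss on $z_{2m+1},\dots,z_{3m}$.

The procedure does not use the values of $H$, $b$, $R_n$ or $L^*$.

**Theorem 2.** Let Assumptions 1(b), 2 and 3 hold. Let $n\ge3$, $\delta\in(0,1)$ and $K\ge n\log(12/\delta)$. With probability at least $1-\delta$, quantile bagging satisfies

$$
L(\hat h)-L^*\le C\big(\sqrt{L^*\Gamma}+\Gamma\big),\qquad\Gamma=HR_n^2+\frac{b\log(12/\delta)}{n}.
$$

This is (1) with the factor $\log^3n$ removed. The next result shows that a sharper analysis of ERM could not have achieved it.

**Theorem 3.** Consider the squared loss and the class $\{x\mapsto\langle\theta,x\rangle:\|\theta\|_1\le1\}$ on the Euclidean unit ball of $\mathbb R^M$, where $n\ge3$ and $M=\lceil2n/\log n\rceil$. This class has $R_n\le n^{-1/2}$. There is a distribution with $|y|\le1$ and $L^*\le n^{-2}$ such that, with probability $1-o(1)$, every ERM has risk at least $(\log n)/(24n)$.

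On the same instance $T_{n+1}\le1$, so Theorem 1 gives $\mathbb E\,L(\bar f_S)\le9/n$. Finally, no learner can improve the dependence on $R_n$ and $L^*$. Lower bounds of this type appear in [1], and we include one for completeness.

**Theorem 4.** Let $r>0$, $L_0\ge0$ and $n\ge2(1+\sqrt{L_0}/r)$. There is a convex class with $R_n\le r$ and the following property for the squared loss. For every learner $\hat h$, some distribution with $L^*=L_0$ has

$$
\mathbb E\,L(\hat h)-L^*\ge c\big(r\sqrt{L_0}+r^2\big).
$$

**Extensions to other base learners and to vector outputs.** Proposition 1 does not require any optimization. Hence Theorem 1 holds for every base learner with outputs in $\mathcal F$, once $L^*$ is replaced by its average training loss

$$
\frac2{n+1}\,\mathbb E\sum_{i\in I}\ell\big(\mathcal A(S_I)(x_i),y_i\big).
$$

Here $S$ has $n+1$ points and $I$ is a uniform subset of $[n+1]$.

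Theorem 1 also holds for predictions in a finite-dimensional normed space, provided $\ell$ is convex and $\sqrt\ell$ is $\sqrt{H/2}$-Lipschitz. The complexities are then those of the scalar class $(x,v)\mapsto\langle v,f(x)\rangle$, with $v$ in the dual unit ball. In the proof, choose $v_i$ to attain the norm of the difference between the in-bag and out-of-bag means at $x_i$. Then apply Proposition 1 at the points $(x_i,v_i)$.

## 4 Case Studies

**Least squares.** The squared loss has $H=2$, so Theorem 1 reads

$$
\sqrt{\mathbb E\,L(\bar f_S)}\le\sqrt{L^*}+\frac{2T_{n+1}}{\sqrt{n+1}}.
$$

Standard Rademacher estimates give the following bounds, valid for every $N$.

| Class | Bound on $T_N$ |
|---|---|
| Combinations of $p$ features bounded by 1, with coefficient $\ell_1$ norm at most $B$ | $B\sqrt{2\log(2p)}$ |
| Two-layer ReLU networks on the unit ball, with unit hidden weight vectors and output weights of $\ell_1$ norm at most $B$ | $2B$ |
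| Convex combinations from a binary class of VC dimension $V$ | $C\sqrt V$ |

The last example includes classes that are not learnable online.

**Classification with a margin.** Let $y\in\{\pm1\}$ and $L^*_\gamma=\inf_{f\in\mathcal F}\Pr(yf(x)<\gamma)$. Following [1], use the loss $\psi(yt/\gamma)$, where $\psi(s)=(1+\cos\pi s)/2$ on $[0,1]$, extended by $1$ on the left and $0$ on the right. This loss is monotone and smooth with $H=\pi^2/(2\gamma^2)$. It lies between $\mathbf 1\{yt\le0\}$ and $\mathbf 1\{yt<\gamma\}$. Theorem 2 therefore gives, with probability $1-\delta$,

$$
\Pr\big(y\hat h(x)\le0\big)\le L_\gamma^*+C\Big(\sqrt{L_\gamma^*\Gamma_\gamma}+\Gamma_\gamma\Big),\qquad\Gamma_\gamma=\frac{R_n^2}{\gamma^2}+\frac{\log(12/\delta)}n. \tag{2}
$$

For unit-norm halfspaces on the unit ball, $R_n^2\le1/n$. The tight uniform margin bound for this class has an extra $\sqrt{\log(e/L)}$ in its first-order term, where $L$ is the margin error, and an extra $\log(e\gamma^2n)$ in its second-order term [14, 15]. Our learner avoids both. For voting classifiers, $R_n^2\lesssim V/n$, and (2) extends the optimal weak-to-strong rate of [9] to every value of $L_\gamma^*$.

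## 5 Related Works

The closest work is [1], whose setting we adopt. Its bound is uniform over the class and allows arbitrary smooth losses. Ours concerns particular learners, as Theorem 3 shows it must. The square-root form of Theorem 1, and the observation that Lipschitz continuity of $\sqrt\ell$ is the relevant property, appear for Gaussian data in [5, 6]. Logarithms also persist in related uniform estimates. Burstein, Iosevich and Krause [16] recently sharpened the restricted isometry bound for subsampled Fourier and Hadamard matrices. The extra logarithm in their bound is necessary for Hadamard matrices [17].

In noiseless binary classification, optimal rates are attained by recursive majority votes [7], by bagging [8], and in expectation by a majority of three ERMs [18]. With noise, Hanneke, Larsen and Zhivotovskiy [19] obtain the optimal first-order rate except when $L^*$ is very small. Asilis, Høgsgaard and Velegkas [20] treat small $L^*$ with a leading constant larger than one. Bound (2) contains the binary case, for which we make no claim of priority. Our contribution is the result for arbitrary real-valued classes.

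Several ingredients come from earlier work. Writing the effect of a deletion as a covariance with a sampling indicator is central to [12, 13]. A similar formula, combined with Rademacher type, underlies the solution of Enflo's problem in [21]. Lemma 1 is a finite-sample version of the replication argument relating type 2 to equal-norm type 2; see [22]. Our passage from leave-one-out error to high probability follows the forward and reverse martingale method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [23]. The trimmed loss in Appendix B uses the variational formula behind conditional value at risk [24]. Theorem 3 adapts the coupon-collector obstruction for binary ERM [25] to a convex problem.

## 6 Conclusion and Future Directions

For smooth unimodal losses, the logarithms in the general optimistic rate can be removed by aggregating ERMs trained on subsamples. Two questions remain. The first is whether unimodality is necessary. The second is the exact power of $\log n$ in the worst-case rate of a single ERM, which lies between one, by Theorem 3, and three, by (1).

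## A Convex losses: Proof of Theorem 1

We use the contraction inequality [26, Lemma 26.9]. For a bounded set $U\subset\mathbb R^N$ and 1-Lipschitz functions $\varphi_1,\dots,\varphi_N$,

$$
\mathbb E\sup_{u\in U}\sum_i\sigma_i\varphi_i(u_i)\le\mathbb E\sup_{u\in U}\sum_i\sigma_iu_i. \tag{3}
$$

We also use a standard consequence of Assumption 2. Suppressing $y$,

$$
0\le\ell\big(t-\ell'(t)/H\big)\le\ell(t)-\frac{\ell'(t)^2}{2H},
$$

so $|\ell'(t)|\le\sqrt{2H\ell(t)}$. Therefore $\ell(s)\le\ell(t)+\sqrt{2H\ell(t)}\,|s-t|+\frac H2(s-t)^2$, which says that

$$
\sqrt{\ell(s,y)}\le\sqrt{\ell(t,y)}+\sqrt{H/2}\;|s-t|. \tag{4}
$$

**Proof of Proposition 1.** Put $w_i=W(\mu_i^+,\mu_i^-)$, and choose a 1-Lipschitz $\varphi_i$ attaining this distance. Since $\sigma_i$ is uniform,

$$
w_i=2\,\mathbb E\big[\sigma_i\varphi_i(f_\sigma(x_i))\big].
$$

Neither $w_i$ nor $\varphi_i$ depends on $\sigma$. Moreover, $w_i\varphi_i(t)$ is a 1-Lipschitz function of $w_it$. Multiplying by $w_i$, summing, and applying (3) gives

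$$
\|w\|_2^2\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_iw_i\varphi_i(f(x_i))\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_iw_if(x_i)\le2T_N\|w\|_2 .
$$

Hence $\|w\|_2\le2T_N$. ∎

Theorem 1 follows from the next statement, in which $S^{-i}$ denotes $S$ without its $i$-th example.

**Theorem 5.** Under Assumptions 1(a) and 2, for every dataset $S$ of size $N$ and every $f\in\mathcal F$,

$$
\Big(\sum_{i=1}^N\ell(\bar f_{S^{-i}}(x_i),y_i)\Big)^{1/2}\le\Big(\sum_{i=1}^N\ell(f(x_i),y_i)\Big)^{1/2}+\sqrt{2H}\,T_N .
$$

*Proof.* Let $I(\sigma)=\{i:\sigma_i=+1\}$ and $f_\sigma=\mathcal A(S_{I(\sigma)})$, and define $\mu_i^\pm$ as in Proposition 1. Because $\mathcal A$ is an ERM,

$$
\begin{aligned}
\sum_i\int\ell(t,y_i)\,d\mu_i^+(t)&=2\,\mathbb E\sum_{i\in I(\sigma)}\ell(f_\sigma(x_i),y_i)\\
&\le2\,\mathbb E\sum_{i\in I(\sigma)}\ell(f(x_i),y_i)=\sum_i\ell(f(x_i),y_i).
\end{aligned} \tag{5}
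$$

Let $u_i^\pm$ be the mean of $\mu_i^\pm$. Given $\sigma_i=-1$, the set $I(\sigma)$ is a uniform subset of $[N]\setminus\{i\}$. Thus $u_i^-=\bar f_{S^{-i}}(x_i)$. By (4) and the triangle inequality in $\mathbb R^N$,

$$
\Big(\sum_i\ell(u_i^-,y_i)\Big)^{1/2}\le\Big(\sum_i\ell(u_i^+,y_i)\Big)^{1/2}+\sqrt{H/2}\,\|u^+-u^-\|_2 .
$$

Jensen's inequality and (5) bound the first sum on the right by $\sum_i\ell(f(x_i),y_i)$. Since $|u_i^+-u_i^-|\le W(\mu_i^+,\mu_i^-)$, Proposition 1 gives $\|u^+-u^-\|_2\le2T_N$. ∎

To prove Theorem 1, apply Theorem 5 to $N=n+1$ independent examples. Each summand on the left has expectation equal to the expected risk of bagging on $n$ examples. Take $L_2$ norms over the sample, use Minkowski's inequality, divide by $\sqrt{n+1}$, and take the infimum over $f$. This gives the first inequality. The second follows from Lemma 1. ∎

## B Unimodal losses: Proof of Theorem 2

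For a finitely supported law $\mu$ on $\mathbb R$ and $\varepsilon\ge0$, define the *trimmed loss*

$$
\ell_\varepsilon(\mu,y)=\sup_{M\ge0}\Big\{\int\min\{\ell(t,y),M\}\,d\mu(t)-\varepsilon M\Big\}.
$$

It measures the loss that remains after the worst $\varepsilon$ fraction of predictions is discarded. As a supremum of affine functions, it is convex in $\mu$. It also satisfies $0\le\ell_\varepsilon(\mu,y)\le\ell_0(\mu,y)=\int\ell(t,y)\,d\mu(t)$.

**Lemma 2.** Under Assumption 2, for $\varepsilon>0$ and $\varepsilon'\ge0$,

$$
\ell_{\varepsilon+\varepsilon'}(\mu,y)\le\ell_{\varepsilon'}(\nu,y)+\frac{H}{2\varepsilon}W(\mu,\nu)^2 .
$$

*Proof.* By (4), the function $\min\{\ell(\cdot,y),M\}$ is $\sqrt{2HM}$-Lipschitz. Put $w=W(\mu,\nu)$. For every $M\ge0$,

$$
\int\min\{\ell,M\}\,d\mu-(\varepsilon+\varepsilon')M\le\ell_{\varepsilon'}(\nu,y)+\sqrt{2HM}\,w-\varepsilon M .
$$

The last two terms sum to at most $Hw^2/(2\varepsilon)$. ∎

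The discarded predictions depend on the unknown label. Unimodality ensures that they lie in the two tails, whatever that label is.

**Lemma 3.** Let Assumption 1(b) hold, let $\mu$ be the empirical law of $t_1\le\dots\le t_K$, and let $0<\varepsilon<1/2$. Then

$$
\int_\varepsilon^{1-\varepsilon}\ell(t_{\lceil sK\rceil},y)\,ds\le\ell_\varepsilon(\mu,y).
$$

*Proof.* The function $g(s)=\ell(t_{\lceil sK\rceil},y)$ is unimodal on $(0,1]$. Put $M=\max\{g(\varepsilon),g(1-\varepsilon)\}$, so that $g\le M$ on $[\varepsilon,1-\varepsilon]$. If both $(0,\varepsilon)$ and $(1-\varepsilon,1)$ contained a point with $g<M$, unimodality would give $g(\varepsilon),g(1-\varepsilon)<M$, a contradiction. So $g\ge M$ throughout one of these intervals. Consequently

$$
\int_0^1\min\{g,M\}\,ds\ge\int_\varepsilon^{1-\varepsilon}g\,ds+\varepsilon M. \qquad∎
$$

We need two concentration statements, both proved in Appendix D.

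**Lemma 4.** Let $X_1,\dots,X_k\in[0,b]$ be adapted to a filtration, and let $p_t$ be the conditional mean of $X_t$ given the past. For $0<\varepsilon\le1$ and $\Lambda>0$, each of the following holds with probability at least $1-e^{-\Lambda}$:

$$
\sum_tX_t\le(1+\varepsilon)\sum_tp_t+\frac{b\Lambda}\varepsilon,\qquad(1-\varepsilon)\sum_tp_t\le\sum_tX_t+\frac{b\Lambda}\varepsilon .
$$

**Lemma 5.** Let $g_1,\dots,g_K$ take values in $[0,b]$, and suppose that $j\mapsto g_j(z)$ is unimodal for every $z$. Let $z,z_1,\dots,z_m$ be i.i.d., $0<\varepsilon\le1$ and $\Lambda>0$. With probability at least $1-2e^{-\Lambda}$, simultaneously for all $j$,

$$
(1-\varepsilon)\,\mathbb Eg_j(z)\le\frac{1+\varepsilon}m\sum_{i=1}^mg_j(z_i)+\frac{4b\Lambda}{\varepsilon m}.
$$

Now fix $f\in\mathcal F$ and $0<\varepsilon\le1/8$, independently of the data. Set

$$
\Lambda=\log\frac{12}\delta,\qquad\beta=\frac{b\Lambda}{\varepsilon m},\qquad\tau=\frac{HT_n^2}{\varepsilon m}.
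$$

Let $\mu_t(x)$ be the law of $\mathcal A(S_I)(x)$ for a uniform subset $I\subseteq[t]$, and let $\bar\mu(x)=\frac1m\sum_{t=m}^{2m-1}\mu_t(x)$. For a law-valued predictor $\mu$, write $L_\varepsilon(\mu)=\mathbb E\,\ell_\varepsilon(\mu(x),y)$, where $(x,y)$ is a fresh example. The proof uses six events, each of which fails with probability at most $2e^{-\Lambda}=\delta/6$.

**Step 1: the trimmed risk of the full ensemble.** For $m<t\le2m$, define

$$
X_t=\ell_\varepsilon(\mu_{t-1}(x_t),y_t)\in[0,b],\qquad\hat L_t=\frac1t\sum_{i\le t}\ell(f(x_i),y_i).
$$

All sums over $t$ in this step run over this range.

Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the sequence $z_{t+1},\dots,z_{2m}$. These $\sigma$-fields increase as $t$ decreases. Since $\mathcal A$ ignores order, $X_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the example $z_t$ is a uniform element of the multiset. Take $\mu_i^\pm$ as in the proof of Theorem 5, for the dataset $z_1,\dots,z_t$. Then

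$$
\mathbb E[X_t\mid\mathcal G_t]=\frac1t\sum_{i\le t}\ell_\varepsilon(\mu_i^-,y_i)\le\hat L_t+\frac{2HT_t^2}{\varepsilon t}\le\hat L_t+2\tau .
$$

The first inequality combines Lemma 2 with $\varepsilon'=0$, Proposition 1, and (5). None of these uses convexity of the loss. Applying Lemma 4 in reverse time gives

$$
\frac1m\sum_tX_t\le(1+\varepsilon)\Big(\frac1m\sum_t\hat L_t+2\tau\Big)+\beta. \tag{6}
$$

Next, $\sum_t\hat L_t=\sum_{i\le2m}c_i\,\ell(f(x_i),y_i)$, with deterministic weights $c_i\in[0,1]$ that sum to $m$. Lemma 4 for these independent terms gives

$$
\frac1m\sum_t\hat L_t\le(1+\varepsilon)L(f)+\beta. \tag{7}
$$

In forward time, $\mathbb E[X_t\mid z_1,\dots,z_{t-1}]=L_\varepsilon(\mu_{t-1})$. Convexity of the trimmed loss in $\mu$ and a third use of Lemma 4 give

$$
(1-\varepsilon)L_\varepsilon(\bar\mu)\le\frac{1-\varepsilon}m\sum_tL_\varepsilon(\mu_{t-1})\le\frac1m\sum_tX_t+\beta. \tag{8}
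$$

Together, (6)–(8) imply

$$
L_\varepsilon(\bar\mu)\le(1+C\varepsilon)L(f)+C(\tau+\beta). \tag{9}
$$

**Step 2: passing to $K$ draws.** Condition on the sample. Let $\hat\mu(x)$ be the empirical law of $f_1(x),\dots,f_K(x)$, which are independent draws from $\bar\mu(x)$. Put

$$
Z=\big(\mathbb E_x\,W(\hat\mu(x),\bar\mu(x))^2\big)^{1/2}.
$$

On the line, $W$ is the $L_1$ distance between distribution functions. Both laws are supported in an interval of length at most $2T_n$. At each point, the empirical distribution function has standard deviation at most $1/(2\sqrt K)$. Minkowski's inequality therefore gives $\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le T_n/\sqrt K$.

Changing one $f_k$ changes $Z$ by at most $2T_n/K$. By the bounded differences inequality, with probability at least $1-e^{-\Lambda}$,

$$
Z^2\le\frac{T_n^2(1+\sqrt{2\Lambda})^2}K\le\frac{6T_n^2}n .
$$

On this event, Lemma 2 gives

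$$
L_{2\varepsilon}(\hat\mu)\le L_\varepsilon(\bar\mu)+\frac{HZ^2}{2\varepsilon}\le L_\varepsilon(\bar\mu)+\tau. \tag{10}
$$

**Step 3: some order statistic has small risk.** Apply Lemma 3 with $2\varepsilon$ and integrate over a fresh example. If $j^*$ minimizes $L(h_j)$, then

$$
(1-4\varepsilon)L(h_{j^*})\le\int_{2\varepsilon}^{1-2\varepsilon}L(h_{\lceil sK\rceil})\,ds\le L_{2\varepsilon}(\hat\mu). \tag{11}
$$

**Step 4: validation.** Condition on $z_1,\dots,z_{2m}$ and on the ensemble. The functions $g_j(x,y)=\ell(h_j(x),y)$ are unimodal in $j$. They are bounded by $b$, because $h_j(x)=f_k(x)$ for some $k$. Write $\hat L_{\rm val}$ for the average validation loss. Lemma 5, together with Lemma 4 for the fixed predictor $h_{j^*}$, gives

$$
(1-\varepsilon)L(\hat h)\le(1+\varepsilon)\hat L_{\rm val}(\hat h)+4\beta,\qquad
\hat L_{\rm val}(\hat h)\le\hat L_{\rm val}(h_{j^*})\le(1+\varepsilon)L(h_{j^*})+\beta. \tag{12}
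$$

We have $m\ge n/5$, and $T_n^2\le8nR_n^2$ by Lemma 1. Combining (9)–(12), with probability at least $1-\delta$,

$$
L(\hat h)\le(1+C\varepsilon)L(f)+C\Gamma/\varepsilon .
$$

Choose $f$ with $L(f)\le L^*+\Gamma$ and $\varepsilon=\frac18\sqrt{\Gamma/(L^*+\Gamma)}$. Both choices are deterministic and enter only the analysis. The theorem follows. ∎

## C Lower bounds

### C.1 Proof of Theorem 3

For points in the Euclidean unit ball and $\|a\|_2\le1$,

$$
\mathbb E\Big\|\sum_ia_i\sigma_ix_i\Big\|_\infty\le\mathbb E\Big\|\sum_ia_i\sigma_ix_i\Big\|_2\le1 .
$$

Hence $T_N\le1$ for all $N$, and $R_n\le n^{-1/2}$.

Put $\eta=1/(2nM)$ and $v=(1/M,2/M,\dots,1)$. With probability $1/2$, let $(x,y)=(\eta v,\eta)$. Otherwise let $(x,y)=(e_j,0)$, with $j$ uniform in $[M]$. The zero predictor shows that $L^*\le\eta^2/2\le n^{-2}$.

Let $N_0$ count the examples of the first kind, and let $N_j$ count the occurrences of $e_j$. Each index $j\in[M]$ is unseen with probability $(1-\frac1{2M})^n\ge e^{-n/M}\ge n^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some index is unseen with probability at least $1-\sqrt n/M$. Also $N_0\ge1$ with probability $1-2^{-n}$. Assume both, and let $J$ be the largest unseen index.

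The total training loss of $\theta$ is

$$
\sum_{j=1}^MN_j\theta_j^2+N_0\eta^2(1-\langle v,\theta\rangle)^2 .
$$

Comparing any minimizer $\hat\theta$ with $e_J$ gives $\langle v,\hat\theta\rangle\ge J/M$ and $\sum_{j\text{ seen}}\hat\theta_j^2\le n\eta^2$. At most $n$ indices are seen, so $\sum_{j\text{ seen}}|\hat\theta_j|\le n\eta$. Every unseen index other than $J$ is at most $J-1$. Therefore

$$
\frac JM\le\langle v,\hat\theta\rangle\le n\eta+\frac JM|\hat\theta_J|+\frac{J-1}M\big(1-|\hat\theta_J|\big).
$$

This rearranges to $|\hat\theta_J|\ge1-nM\eta=1/2$. The risk of $\hat\theta$ is thus at least $\hat\theta_J^2/(2M)\ge1/(8M)\ge(\log n)/(24n)$. ∎

### C.2 Proof of Theorem 4

Put

$$
\gamma^2=r\sqrt{L_0}+r^2,\qquad Y^2=L_0+\gamma^2,\qquad k=\lfloor nr^2/\gamma^2\rfloor\ge2 .
$$

Let $\mathcal F$ consist of all functions from $[k]$ to $[-\gamma,\gamma]$. By Cauchy–Schwarz, $R_n\le\gamma\sqrt{k/n}\le r$.

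For $\theta\in\{\pm1\}^k$, let $x$ be uniform on $[k]$, and let $y\in\{\pm Y\}$ have conditional mean $\gamma\theta_x$. Then $L^*=L_0$, and the excess risk of $h$ is $\frac1k\sum_j(h(j)-\gamma\theta_j)^2$.

Suppose that $\theta$ and $\theta'$ differ in one coordinate. The Hellinger affinity between the corresponding laws of one example is

$$
1-\frac1k+\frac1k\sqrt{1-\gamma^2/Y^2}\ge1-u,\qquad u=\frac{\gamma^2}{kY^2}\le\frac12 .
$$

Since $k\ge nr^2/(2\gamma^2)$, we have $nu\le2(\sqrt{L_0}+r)^2/Y^2\le4$. The affinity $\rho$ between the laws of the whole sample is therefore at least $e^{-8}$. By Le Cam's inequality, every test between them has average error at least $\rho^2/4$.

Draw $\theta$ uniformly. For each $j$, the sign of $\hat h(j)$ then fails to equal $\theta_j$ with probability at least $e^{-16}/4$. The expected excess risk is at least $e^{-16}\gamma^2/4$ on average over $\theta$, and hence for some $\theta$. ∎

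## D Proofs of auxiliary lemmas

### D.1 Proof of Lemma 1

The sequence $r_k=kR_k$ is nondecreasing by Jensen's inequality, and subadditive by splitting the supremum.

Fix $x_1,\dots,x_{n+1}$ and $a$ with $\|a\|_2\le1$. Repeat $x_i$ exactly $k_i=\lceil na_i^2\rceil$ times. The resulting list has fewer than $n+(n+1)$ points, hence at most $2n$. Let $Z_i$ be the sum of the $k_i$ independent signs attached to the copies of $x_i$. Then

$$
\mathbb E\sup_f\sum_iZ_if(x_i)\le r_{2n}\le2nR_n .
$$

By symmetry, $(Z_i)$ has the same law as $(\sigma_i|Z_i|)$, with $\sigma$ independent of $Z$. Khinchin's inequality with its sharp constant [27] gives $\mathbb E|Z_i|\ge\sqrt{k_i/2}\ge\sqrt{n/2}\,|a_i|$. Jensen's inequality and then (3) yield

$$
\mathbb E\sup_f\sum_iZ_if(x_i)\ge\mathbb E\sup_f\sum_i\sigma_i\,(\mathbb E|Z_i|)\,f(x_i)\ge\sqrt{\frac n2}\;\mathbb E\sup_f\sum_i\sigma_ia_if(x_i).
$$

Combining the two displays proves the lemma. ∎

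### D.2 Proof of Lemma 4

For $0\le u\le\varepsilon\le1$, we have $e^{\pm u}\le1\pm u+u^2\le1+(\pm1+\varepsilon)u$. Taking $u=\varepsilon X_t/b$ shows that, for either sign,

$$
\exp\Big(\frac\varepsilon b\sum_{s\le t}\big(\pm X_s-(\pm1+\varepsilon)p_s\big)\Big)
$$

is a supermartingale starting at $1$. Markov's inequality gives both claims. ∎

### D.3 Proof of Lemma 5

Let

$$
Z=\max_j\sum_{i=1}^m\big((1-\varepsilon)\mathbb Eg_j(z)-(1+\varepsilon)g_j(z_i)\big),\qquad\lambda=\frac\varepsilon{4b}.
$$

By Markov's inequality, it suffices to prove $\mathbb Ee^{\lambda Z}\le2$.

By Jensen's inequality, replacing $\mathbb Eg_j(z)$ with $g_j(z_i')$, for an independent copy $(z_i')$ of the sample, can only increase $\mathbb Ee^{\lambda Z}$. Randomly exchanging $z_i$ and $z_i'$ turns the $i$-th summand into $(\sigma_i-\varepsilon)g_j(z_i')+(-\sigma_i-\varepsilon)g_j(z_i)$. Cauchy–Schwarz then gives

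$$
\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\max_j\sum_i(\sigma_i-\varepsilon)g_j(z_i)\Big). \tag{13}
$$

Write $g_j=g_j^\downarrow+g_j^\uparrow$, where $g_j^\downarrow=\min_{k\le j}g_k$. Both parts take values in $[0,b]$, and $g_j^\downarrow$ is nonincreasing in $j$. The part $g_j^\uparrow$ is nondecreasing. Indeed, if $g_j^\uparrow(z)>0$, unimodality forces $g_k(z)\ge g_j(z)$ for all $k>j$, so the running minimum no longer changes.

Fix the sample, a direction $\circ\in\{\downarrow,\uparrow\}$ and a level $u\in[0,b]$. The sets $\{i:g_j^\circ(z_i)>u\}$ are nested in $j$. They are therefore initial segments of one ordering of $[m]$, which does not depend on $\sigma$. Let $V_{\circ,u}\ge0$ be the maximum of the random walk with steps $\sigma_i-\varepsilon$ taken in that order.

Since $\mathbb Ee^{2\varepsilon(\sigma_i-\varepsilon)}\le1$, the maximal inequality for nonnegative supermartingales gives $\Pr(V_{\circ,u}\ge s)\le e^{-2\varepsilon s}$. Integrating this tail gives $\mathbb Ee^{\varepsilon V_{\circ,u}}\le2$.

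Finally, writing each $g_j^\circ$ as the integral of its level sets gives

$$
2\lambda\max_j\sum_i(\sigma_i-\varepsilon)g_j(z_i)\le\frac1{2b}\sum_{\circ\in\{\downarrow,\uparrow\}}\int_0^b\varepsilon V_{\circ,u}\,du .
$$

The right side is an average of the variables $\varepsilon V_{\circ,u}$. By Jensen's inequality, the right side of (13) is at most $2$. ∎
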